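\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{Alg}{Algorithm}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\ve{{\bf e}}
\def\spann{\mathop{\rm span}}
\def\sgn{\mathop{\rm sgn}}
\def\tr{\mathop{\rm tr}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}

\begin{document}

\title{A Randomized Polynomial-Time Test for Equivalence of Hidden
  Markov Processes with One Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Equivalence of hidden Markov models, and of quantum random walks, can
be decided in polynomial time when the state space is finite. We allow
the hidden state to contain an unbounded counter. The hidden chain is
then a quasi-birth-death chain which emits one symbol per step, that
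is, a real-time probabilistic one-counter automaton. Even the
decidability of equivalence has been posed as an open problem for these
models. For rational parameters, we give a randomized test with
one-sided error which runs in time polynomial in the bit length of the
input. It applies to all real-time one-counter automata with rational
weights. A deterministic polynomial-time test would derandomize
identity testing for symbolic determinants. The test also covers
coined quantum random walks on the line with Gaussian rational
amplitudes, observed through their coin, if they have no defect or if
they have one defect and their position decoheres at every step. For
coherent walks with one defect, we show that equivalence is
undecidable.
\end{abstract}

\section{Introduction}
\label{sec.introduction}

A stochastic model assigns a process to each choice of its parameters.
When part of the model is hidden, different choices may lead to the
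same process. They are then called \emph{equivalent}, and the
\emph{equivalence problem} (EP) asks for an algorithm which recognizes
this. Its solution tells which differences between two models can be
detected by observation at all.

For \emph{hidden Markov processes (HMPs)} with finitely many hidden
states, the question goes back to Blackwell and Koopmans
\cite{Blackwell57} and was answered by Ito, Amari and Kobayashi
\cite{Ito92}. Faigle and Sch\"onhuth \cite{Faigle08} gave a
polynomial-time test which treats HMPs and \emph{quantum random walks
(QRWs)} on finite graphs in the same way. See
\cite{Schuetzenberger61,Tzeng92} for the corresponding results on
automata. These tests use that the processes are \emph{finitary}: their
Forward vectors span a space of finite dimension, a basis of which can
be grown one word at a time.

Many hidden mechanisms are not finite. The length of a queue and the
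position of a walker on a line are basic examples. The standard model
for them is the \emph{quasi-birth-death chain}, whose state consists of
a phase from a finite set and a counter. In computer science it is
known as a \emph{probabilistic one-counter automaton}
\cite{Etessami10}. The resulting processes are in general not finitary,
so that the search for a basis does not terminate.

For probabilistic pushdown automata, the EP is interreducible with
multiplicity equivalence of context-free grammars \cite{Forejt14},
whose decidability is a long-standing open question. Mathew, Penelle,
Saivasan and Sreejith \cite{Mathew23} record that the one-counter case
is unresolved as well. Efficient tests are known when the counter is
not really hidden, that is, when its value is a function of the
observed word. This covers deterministic automata
\cite{Valiant75,Boehm13}, weighted visibly pushdown automata
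\cite{Kiefer13} and weighted automata with a deterministic counter
\cite{Mathew23}. For alphabets with one letter, and for words from a
given bounded language, the results of Balaji, Clemente, Nosan,
Shirmohammadi and Worrell \cite{Balaji23} on algebraic series give the
upper bound ${\rm coRP}^{\rm PP}$.

We show that, with a hidden counter and an arbitrary alphabet, the
problem is decidable and in fact lies in ${\rm coRP}$. The models are
defined in section \ref{sec.parametrizations}. All of them emit one
symbol per step. Probabilities are rational, amplitudes lie in $\Q(i)$,
and runtimes count bit operations.

\begin{theorem}
\label{t.main}
There is a randomized polynomial-time algorithm for the following task.
The input consists of two parametrizations over a finite alphabet
$\Sigma$, each of which is
\begin{enumerate}
\item[(a)] a hidden Markov model with one counter, or
\item[(b)] an open QRW on the line with at most one defect, or
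\item[(c)] a coherent QRW on the line without defect.
\end{enumerate}
If they are equivalent, the algorithm always says so. Otherwise it
answers ``not equivalent'' with probability at least $1/2$.
\end{theorem}

The second theorem accounts for the use of randomness and for the
restriction in (c).

\begin{theorem}
\label{t.limits}
\begin{enumerate}
\item[(a)] Identity testing for algebraic branching programs over $\Q$
  reduces in deterministic polynomial time to the EP for hidden Markov
  models with one counter and two output symbols.
\item[(b)] The EP for coherent QRWs on the line with one defect is
  undecidable, even if the two walks differ only in their initial coin
  state.
\end{enumerate}
\end{theorem}

The problem in (a) is equivalent to testing whether a determinant of
linear forms vanishes identically \cite{Valiant79,Mahajan97}, whose
derandomization is a well-known open problem (see \cite{Kabanets04}).
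Part (b) shows where the parallel between HMPs and QRWs found in
\cite{Faigle08} ends. One special site on an infinite line leaves the
classical problem tractable and makes the quantum problem undecidable.

\begin{remark}
The proof of theorem \ref{t.main} has two parts. The first replaces the
finite basis: we show that the Forward vectors are spanned by words
which are products of polynomially many powers of short words. Its
combinatorics is that of Shirshov's height theorem for algebras with a
polynomial identity \cite{Shirshov57,Belov16}. The test for counter
value zero destroys such identities, and our contribution is a rank
argument which controls their failure. Substituting random matrices for
the letters, as in noncommutative identity testing
\cite{Bogdanov05,Arvind10}, then leaves a single power series.
\end{remark}

\begin{remark}
This series is algebraic, but its degree can be exponential. General
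bounds therefore call for exponentially many of its coefficients, or
exponentially many digits of one of its values. The second part of the
proof evaluates a \emph{random branch} of the function instead. That a
random conjugate of a nonzero algebraic quantity is rarely small is an
idea of Chen and Kao \cite{Chen00} and Bl\"omer \cite{Bloemer98}, who
applied it to radicals (see also \cite{Lewin98}). Our series need not
be expressible by radicals. We sample its conjugates through the
monodromy group of a plane curve of polynomial degree.
\end{remark}

\subsection{Organization of Sections}

Section \ref{sec.series} introduces one-counter series, which take the
place of finitary processes. Section \ref{sec.parametrizations} defines
the classical and quantum models and shows that those of theorem
\ref{t.main} yield such series. In section \ref{sec.computations} we
compute the generating function of a series in one letter, together
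with its conjugates. Section \ref{sec.tests} contains the test, two
further applications and the proof of theorem \ref{t.limits}.

\section{One-Counter Series}
\label{sec.series}

Let $\Sigma^*$ be the set of words over the finite alphabet $\Sigma$,
with empty word $\Box$. A \emph{one-counter representation} with $n$
phases consists of explicitly listed matrices
\begin{equation}
A_{a,j},\;B_{a,j}\in\Q^{n\times n}\qquad(a\in\Sigma,\ -J\le j\le J),
\end{equation}
a row vector $\alpha$ and column vectors $\beta,\beta_0$ in $\Q^n$. It
acts on finitely supported families $(v_x)_{x\in\Z}$ of row vectors,
where $x$ is called the \emph{level}. The letter $a$ produces the
family to which each $v_x$ contributes, at level $x+j$, the vector
$v_xA_{a,j}$ if $x\ne0$ and $v_0B_{a,j}$ if $x=0$. Start with $\alpha$
at level $0$ and read $w$ from left to right. The result $(v_x)$ is the
\emph{Forward vector} of $w$, and
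\begin{equation}
f(w):=v_0\beta_0+\sum_{x\ne0}v_x\beta
\end{equation}
defines the \emph{one-counter series} $f:\Sigma^*\to\Q$. The weighted
one-counter automata of \cite{Mathew23}, with rational weights, are the
case $J=1$, $B_{a,-1}=0$, $\beta=\beta_0$.

We identify $(v_x)$ with $v(z)=\sum_xv_xz^x$ and put
\begin{equation}
M:=\Q[z,z^{-1}]^{1\times n},\qquad
M_b:=\{v\in M\mid v_x=0\mbox{ for }|x|>b\}.
\end{equation}
A series is in \emph{normal form} if it is given by
\begin{equation}
\label{eq.normal}
vT_a:=vA_a(z)+v_0K_a,\qquad f(w)=(\alpha T_w)_0\,\beta,
\end{equation}
where $A_a(z)=A_{a,-1}z^{-1}+A_{a,0}+A_{a,1}z$ and all of
$A_{a,j},K_a,\alpha,\beta$ have integer entries. Operators act on the
right. For $w=a_1\ldots a_l$ we write $T_w:=T_{a_1}\cdots T_{a_l}$ and
$A_w:=A_{a_1}(z)\cdots A_{a_l}(z)$.

\begin{lemma}
\label{l.normal}
From one-counter representations of $f_1$ and $f_2$ one can compute, in
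polynomial time, a series $f$ in normal form such that, for every $w$,
$f(w)=0$ if and only if $f_1(w)=f_2(w)$.
\end{lemma}

\Pf A direct sum represents $f_1-f_2$. For this representation put
$A_a(z):=\sum_jA_{a,j}z^j$ and $E_a(z):=\sum_j(B_{a,j}-A_{a,j})z^j$.
The letter $a$ acts by $v\mapsto vA_a(z)+v_0E_a(z)$, and the output is
$v(1)\beta+v_0(\beta_0-\beta)$. The vector $u=v(1)$ obeys
$u\mapsto uA_a(1)+v_0E_a(1)$. We store it in additional phases at level
$0$, extending $A_a(z)$ by zero and including the update of $u$ in
$E_a(z)$. The output now depends on level $0$ only.

Next, merge the levels $(2J+1)x+j$ with $|j|\le J$ into one level $x$,
and make $j$ part of the phase. The part which is invariant under
translation now has jumps of size at most one, and the correction term
maps level $0$ to itself. This is the form (\ref{eq.normal}). Clearing
denominators multiplies the series by $c_1c_2^{|w|}$ with
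$c_1,c_2\ne0$.\qed

Our tests rest on the following result, which is proved in subsection
\ref{ssec.summary}.

\begin{theorem}
\label{t.key}
There is a randomized polynomial-time algorithm which, given a series
$f$ in normal form, always answers ``zero'' if $f=0$, and answers
``nonzero'' with probability at least $1/2$ otherwise.
\end{theorem}

\section{Parametrizations and the Equivalence Problem}
\label{sec.parametrizations}

For a process $(X_t)$ with values in $\Sigma$, let
$p(a_1\ldots a_l):=\Pr\{X_1=a_1,\ldots,X_l=a_l\}$ be its
\emph{probability function}.

\subsection{Hidden Markov Processes with One Counter}

A \emph{hidden Markov model with one counter} has the hidden states
$\N\times\{1,\ldots,n\}$. It is given by a rational probability vector
$\pi$ and non-negative rational $n\times n$ matrices $A_{a,j},B_{a,j}$
for $a\in\Sigma$, $j\in\{-1,0,1\}$. We require that $B_{a,-1}=0$ and
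that $\sum_{a,j}A_{a,j}$ and $\sum_{a,j}B_{a,j}$ have unit row sums.

The chain starts in $(0,i)$ with probability $\pi_i$. In state $(x,i)$
with $x>0$, it emits $a$ and moves to $(x+j,i')$ with probability
$(A_{a,j})_{ii'}$. For $x=0$ it uses $B_{a,j}$ instead. Only the
symbols are observed. The probability function is the one-counter
series with $\alpha=\pi$ and $\beta=\beta_0=(1,\ldots,1)^T$.

\subsection{Quantum Random Walks on the Line}

A \emph{QRW on the line} with $k$ coin states is given by
\begin{enumerate}
\item unitary matrices $C,C_0\in\Q(i)^{k\times k}$,
\item a displacement in $\{-1,0,1\}$ and a label in $\Sigma$ for each
  coin state, and
\item a unit vector $\psi\in\Q(i)^k$.
\end{enumerate}
It has \emph{one defect} if $C_0\ne C$, and no defect otherwise. The
walk lives in $\ell^2(\Z)\otimes\C^k$ and starts in
$\ve_0\otimes\psi$. The evolution operator $U$ applies $C_0$ to the
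coin at position $0$ and $C$ at all other positions, and then shifts
each coin state by its displacement. After each application of $U$, the
label is measured and emitted. If $P_a$ projects onto the coin states
with label $a$, then
\begin{equation}
\label{eq.qrw}
p(a_1\ldots a_l)=\|P_{a_l}U\cdots P_{a_1}U(\ve_0\otimes\psi)\|^2.
\end{equation}
We call this process the \emph{coherent} walk. It alternates evolution
and measurement as in \cite{Faigle08}, but the position is hidden. In
the \emph{open} walk (cf.~\cite{Attal12}), the position is also
measured after every step and the result is discarded.

Let $\Pi_{a,j}$ project onto the coin states with label $a$ and
displacement $j$, and regard $\Q(i)^{k\times k}$ as $\Q^{2k^2}$. The
open walk is described by an unnormalized density matrix $\rho_x$ at
each position $x$. On emission of $a$, it contributes
$\Pi_{a,j}C\rho_xC^*\Pi_{a,j}$ to position $x+j$, with $C_0$ in place
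of $C$ if $x=0$. Moreover $p(w)=\sum_x{\rm Re}\,\tr\rho_x$. Hence $p$
is a one-counter series.

For a coherent walk without defect, let $(\psi_x)_{x\in\Z}$ be the
vector whose norm is taken in (\ref{eq.qrw}), and put
$R_h:=\sum_x\psi_{x+h}\psi_x^*$. Emission of $a$ replaces $\psi_x$ by
$\sum_j\Pi_{a,j}C\psi_{x-j}$, and therefore $R_h$ by
\begin{equation}
\sum_{j,j'}\Pi_{a,j}\,C\,R_{h-j+j'}\,C^*\,\Pi_{a,j'}.
\end{equation}
Since $p(w)={\rm Re}\,\tr R_0$, this is a one-counter series with level
$h$ and $J=2$.

\subsection{The Equivalence Problem}

\bigskip
\hrule
\begin{center}{\bf Equivalence Problem (EP)}\end{center}
Given two parametrizations over $\Sigma$ with probability functions
$p_X$ and $p_Y$, decide whether $p_X(w)=p_Y(w)$ for all $w\in\Sigma^*$.
\medskip
\hrule
\bigskip

For the three models of theorem \ref{t.main}, the representations above
can be written down in polynomial time. Theorem \ref{t.main} therefore
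follows from lemma \ref{l.normal} and theorem \ref{t.key}.

\section{Computing Generating Functions}
\label{sec.computations}

In this section the alphabet has a single letter $a$. We consider a
series in normal form with $s\ge1$ phases, drop the index $a$ from
$A_a(z),K_a,T_a$, and study
\begin{equation}
F(t):=\sum_{l\ge0}f(a^l)\,t^l\;\in\Z[[t]].
\end{equation}

\subsection{Residues}

Let $G(t)\in\Z[[t]]^{s\times s}$ be the coefficient of $z^0$ in
$(I-tA(z))^{-1}=\sum_lt^lA(z)^l$. The series $v=\sum_lt^l\alpha T^l$
satisfies $v=\alpha+tvA(z)+tv_0K$. Hence $v_0=(\alpha+tv_0K)G$ and
\begin{equation}
\label{eq.F}
F=\alpha\,G\,(I-tKG)^{-1}\beta.
\end{equation}
Let $\kappa$ be one plus twice the sum of the absolute values of all
coefficients in $A(z)$. For $|t|<1/\kappa$ we have $\|tA(z)\|<1$ on the
annulus $1/2\le|z|\le2$. So the matrix polynomial
$W(t,z):=z(I-tA(z))$ is invertible there, $G(t)$ converges, and
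\begin{equation}
\label{eq.contour}
G(t)=\frac1{2\pi i}\oint_{|z|=1}W(t,z)^{-1}\,dz.
\end{equation}
As is usual in lattice path counting (see e.g.~\cite{Banderier02}), we
express this integral through the small roots of a polynomial.

\begin{lemma}
\label{l.residues}
One can compute in polynomial time nonzero $c,e\in\Z[t]$, a matrix
$P\in\Z[t,y]^{s\times s}$ and a polynomial $q\in\Z[t,y]$, monic and
squarefree in $y$ of degree $1\le r\le2s$, with the following property.
Let $E\subset\C$ be the finite set of zeros of
$c\cdot{\rm disc}_y(q)$. For $|t|<1/\kappa$, $t\notin E$, no root of
$q(t,\cdot)$ has modulus in $[\,|c(t)|/2,\,2|c(t)|\,]$, and
\begin{equation}
\label{eq.small}
e(t)G(t)=\sum_{y\in S(t)}P(t,y),\qquad
S(t):=\{y\mid q(t,y)=0,\ |y|<|c(t)|\}.
\end{equation}
The degrees of $c,e,P,q$ are bounded by a polynomial in $s$ alone.
\end{lemma}

\Pf The polynomial $\det W$ equals $z^s$ at $t=0$, so its degree $m$ in
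$z$ satisfies $s\le m\le2s$. Let $c(t)$ be its leading coefficient.
Then $\chi(t,y):=c^{m-1}\det W(t,y/c)$ lies in $\Z[t,y]$ and is monic
in $y$. Let $q$ be its monic squarefree part over $\Q(t)$. By Gauss's
lemma $q\in\Z[t,y]$, and $q(t,\cdot)$ and $\chi(t,\cdot)$ have the same
roots for every $t$. The claim on the moduli follows from the
invertibility of $W$ on the annulus.

Substitute $z=y/c$ in (\ref{eq.contour}). Each entry of the integrand
becomes $R\,dy$ with $\chi R\in\Q(t)[y]$. The Horowitz--Ostrogradsky
method \cite[Ch.~2]{Bronstein05} writes
\begin{equation}
R=\partial_yR_1+g/q,\qquad R_1\in\Q(t,y),\quad g\in\Q(t)[y],
\end{equation}
by one division with remainder and one linear system over $\Q(t)$. The
residue of $R$ at a root of $q$ is the value of
$g\cdot(\partial_yq)^{-1}\bmod q$ at this root. Collect these
polynomials in a matrix, and write it as $P/e$ with a common
denominator $e$. The residue theorem gives (\ref{eq.small}) for all but
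finitely many $t$ in the disc. Both sides are continuous outside $E$,
so it holds for all $t\notin E$ in the disc.

The construction consists of a fixed number of rounds of determinants,
greatest common divisors and linear systems over $\Q(t)$, of dimension
polynomial in $s$. By Cramer's rule and the theory of subresultants
\cite{Gathen13}, it runs in polynomial time, and all degrees are
polynomial in $s$.\qed

For $t\in\C$ and any set $S$ of roots of $q(t,\cdot)$, put
$P_S:=\sum_{y\in S}P(t,y)$ and
\begin{equation}
\label{eq.Psi}
\Psi(t,S):=\det\begin{pmatrix}e(t)I-tKP_S&\;\beta\\
\alpha P_S&\;0\end{pmatrix}.
\end{equation}
By (\ref{eq.F}), (\ref{eq.small}) and the Schur complement formula,
$\Psi(t,S(t))$ is the value at $t$ of
\begin{equation}
\label{eq.D}
D:=-e^s\,\det(I-tKG)\,F\;\in\Z[[t]].
\end{equation}
This series is a polynomial in $t$ and the entries of $G$, so it
converges for $|t|<1/\kappa$. We have $D=0$ if and only if $F=0$.

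Since $q$ is monic, Cauchy's bound on its roots and the expansion of
the determinant (\ref{eq.Psi}) give
\begin{equation}
\label{eq.upper}
|\Psi(t,S)|\le\Lambda\cdot\max(1,|t|)^{\delta}
\qquad\mbox{for all $t\in\C$ and all $S$.}
\end{equation}
Here $\delta=\delta(s)\ge1$ is a fixed integer polynomial in $s$, and
the integer $\Lambda\ge1$ is computable in polynomial time.

\subsection{Conjugates}

Fix $t_0\notin E$ with $|t_0|<1/\kappa$. The $r$ roots of
$q(t_0,\cdot)$ are simple and can be continued analytically along every
path in $\C\setminus E$. Each loop at $t_0$ thus permutes them. These
permutations form the \emph{monodromy group} $\Gamma$. Continuing $D$
along a loop with permutation $\sigma$ yields a germ $D_\sigma$ at
$t_0$ which depends only on $\sigma$, and
\begin{equation}
\label{eq.Dsigma}
D_\sigma(t_0)=\Psi(t_0,\sigma S(t_0)).
\end{equation}

\begin{lemma}
\label{l.conjugates}
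Let $F\ne0$. There are an integer $1\le d\le4^s$ and a nonzero
polynomial $\nu\in\Z[t]$ of degree at most $d\delta$, both independent
of $t_0$, such that the following holds.
\begin{enumerate}
\item[(i)] There are exactly $d$ distinct germs $D_\sigma$, each of
  them arises from equally many $\sigma\in\Gamma$, and their product is
  $\nu$.
\item[(ii)] $f(a^l)\ne0$ for some $l\le4^s\delta$.
\end{enumerate}
\end{lemma}

\Pf Near $t_0$, $D$ is an integer polynomial in $t$ and the roots of
the monic polynomial $q$. So it is integral over $\Z[t]$. As $\Z[t]$ is
integrally closed, the monic minimal polynomial $\mu(t,X)$ of $D$ over
$\Q(t)$ lies in $\Z[t,X]$. By the identity theorem it is also the
minimal polynomial of the power series (\ref{eq.D}), and so does not
depend on $t_0$. Let $d$ be its degree in $X$ and
$\nu:=(-1)^d\mu(t,0)$. Since $D\ne0$, we have $\nu\ne0$.

We claim that $\mu$ is irreducible over $\C(t)$. Otherwise there is a
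nontrivial relation $\sum_{j<d}b_j(t)D^j=0$ with $b_j\in\C[t]$. Expand
the coefficients of the $b_j$ in a basis of $\C$ over $\Q$. Because
$D\in\Q[[t]]$, each component is a relation over $\Q[t]$, and one of
them is nontrivial. This contradicts the minimality of $\mu$.

Ad (i): Every $D_\sigma$ is a root of $\mu$. The elementary symmetric
functions of the distinct $D_\sigma$ extend to single-valued analytic
functions on $\C\setminus E$. By (\ref{eq.upper}) they are bounded near
$E$ and grow polynomially, so they are polynomials. By irreducibility,
the distinct $D_\sigma$ are all $d$ roots of $\mu$. Their product is
$\nu$, and (\ref{eq.upper}) gives $\deg\nu\le d\delta$. A germ is
determined by the set $\sigma S(t_0)$, so $d\le2^r\le4^s$. The germs
form one orbit of $\Gamma$, so each of them occurs equally often.

Ad (ii): The equation $\mu(t,D)=0$ shows that $D$ divides $\nu$ in
$\Z[[t]]$, and $F$ divides $D$ by (\ref{eq.D}). Hence $F$ vanishes at
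$0$ to order at most $\deg\nu$.\qed

The polynomials $\mu$ and $\nu$ may have exponential size. They appear
only in the analysis. The algorithm works with $\Gamma$, which permutes
at most $2s$ points.

\subsection{Runtimes}

We use three standard results. Polynomials are given by the full list
of their coefficients.
\begin{enumerate}
\item[(R1)] The distinct complex roots of a nonzero polynomial in
  $\Q(i)[y]$ can be isolated in rational discs, and approximated to
  within $2^{-b}$, in time polynomial in the input length and $b$
  \cite{Pan02,Basu06}.
\item[(R2)] For a fixed number of real variables, one can compute in
  polynomial time semi-algebraic descriptions of the connected
  components of a semi-algebraic set defined over $\Q$, and decide
  whether such a set is empty \cite{Schwartz83,Basu06}.
\item[(R3)] From generators of a permutation group on $r$ points one
  can compute in polynomial time coset representatives for the chain of
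  point stabilizers \cite{Furst80}. Multiplying random representatives
  yields an element of the group whose distribution is within total
  variation distance $1/100$ of the uniform one.
\end{enumerate}
The next lemma follows the roots along a grid, as is done in
\cite{Bajaj93} for absolute factorization.

\begin{lemma}
\label{l.monodromy}
Given $c$, $q$ and a rational $t_0\notin E$, generators of $\Gamma$ can
be computed in deterministic polynomial time.
\end{lemma}

\Pf The set $E':=E\cup\{t_0\}$ consists of the roots of a known integer
polynomial. By (R1), we can enclose each of its points in an
axis-parallel rational rectangle which contains no other point of $E'$,
and whose sides lie on lines missing $E'$. (Among $|E'|+1$ equally
spaced candidates for such a line, one has distance at least half the
spacing from $E'$.) These lines cut their bounding box into cells, each
containing at most one point of $E'$. Join $t_0$ to a corner of its
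cell. We obtain a connected graph of polynomial size in
$\C\setminus E$.

Every loop at $t_0$ in $\C\setminus E$ is homotopic to a loop in this
graph: retract it into the box and push it out of each cell, away from
the point of $E$ if the cell has one. So $\Gamma$ is generated by the
permutations along the fundamental cycles of a spanning tree rooted at
$t_0$.

It remains to follow the roots along one edge $[t',t'']$. The set
\begin{equation}
\{(\lambda,y)\in[0,1]\times\C\mid
q((1-\lambda)t'+\lambda t'',y)=0\}\subset\R^3
\end{equation}
is semi-algebraic, and its connected components are the $r$ disjoint
arcs traced by the roots. We compute them by (R2). We isolate the roots
over $t'$ and $t''$ by (R1), and use (R2) to decide in which discs each
arc begins and ends.\qed

\section{Equivalence Tests}
\label{sec.tests}

We first find a spanning set of Forward vectors for an arbitrary
alphabet. We then give the test for one letter, and finally combine the
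two.

\subsection{Generators of Polynomial Height}
\label{ssec.height}

Consider a normal form (\ref{eq.normal}) with $n$ phases and put
$N:=n^2+1$. The \emph{height} of a word $w$ is the least $k$ such that
\begin{equation}
w=y_1^{e_1}\cdots y_k^{e_k}\qquad\mbox{with }1\le|y_i|\le N.
\end{equation}
Let $V_k\subseteq M$ be the span of the vectors $\alpha T_w$ with $w$
of height at most $k$.

\begin{proposition}
\label{p.height}
There is a polynomial $H(n)=O(n^{32})$, independent of $\Sigma$ and of
the weights, such that $\alpha T_w\in V_{H(n)}$ for all $w\in\Sigma^*$.
In particular, if $f\ne0$, then $f(w)\ne0$ for some word $w$ of height
at most $H(n)$.
\end{proposition}

The proof has three steps.
\begin{enumerate}
\item Find relations among the matrices $A_w$ which allow us to rewrite
  every word of large height.
\item Show that the errors made by these relations, when $A$ is
  replaced by $T$, lie in a module of polynomial rank.
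\item Deduce that polynomially many rounds account for all errors.
\end{enumerate}

\subsubsection{Step 1: Relations}

Extend $w\mapsto A_w$ and $w\mapsto T_w$ linearly to the algebra
$\Q\langle\Sigma\rangle$ of noncommutative polynomials, and write
$A(r)$ and $T(r)$ for the images of $r$. Order the words by length, and
words of equal length lexicographically. This is a well-order which is
compatible with concatenation. The \emph{leading word} of $r\ne0$ is
the largest word occurring in $r$.

Call a word \emph{normal} if it is not the leading word of any $r$ with
$A(r)=0$. The empty word is normal. The matrices $A_w$ of normal words
are linearly independent over $\Q$. Since $A_w$ involves only powers
$z^j$ with $|j|\le|w|$,
\begin{equation}
\label{eq.count}
\#\{w\mbox{ normal}\mid |w|\le l\}\;\le\;n^2(2l+1).
\end{equation}
Let $y_1,\ldots,y_k$ be the nonempty normal words of length at most
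$N$. By (\ref{eq.count}), $k\le2N^2$. Put
\begin{equation}
m:=32N^4,\qquad g:=3m+6,\qquad h:=2N^2g,\qquad
\cL:=(y_1^*\cdots y_k^*)^g.
\end{equation}
The language $\cL$ contains $\Box$, and its words have height at most
$h$. Replace each of the at most $h$ factors $y^*$ in the definition of
$\cL$ by $(1-ty)^{-1}=\sum_jt^jy^j$, with a new commuting variable $t$
for each factor. Let $Y_1,\ldots,Y_{N-1}$ be copies of the resulting
product in disjoint sets of variables, and let ${\bf t}$ denote the
family of all these variables.

Let $\cR\subseteq\Q\langle\Sigma\rangle[[{\bf t}]]$ consist of
\begin{enumerate}
\item[(I)] all $r\in\Q\langle\Sigma\rangle$ of degree at most $4N$ with
  $A(r)=0$, and
\item[(II)] for all words $x_1,\ldots,x_N$ of length $3N$, the series
\begin{equation}
\label{eq.capelli}
\sum_{\sigma\in S_N}\sgn(\sigma)\,
x_{\sigma(1)}Y_1x_{\sigma(2)}Y_2\cdots Y_{N-1}x_{\sigma(N)}.
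\end{equation}
\end{enumerate}
We apply $A$ and $T$ to such series coefficientwise. Then $A(r)=0$ for
all $r\in\cR$. For (II) this is the Capelli identity: an alternating
multilinear function of $N>n^2$ matrices of size $n\times n$ over a
commutative ring vanishes.

Let $\cR_0\subseteq\Q\langle\Sigma\rangle$ be the set of coefficients,
with respect to ${\bf t}$, of the members of $\cR$. Those of type (II)
are obtained from (\ref{eq.capelli}) by replacing the $Y_i$ with
arbitrary words of $\cL$. All words occurring in $\cR_0$ have height at
most $(N-1)h+3N$.

\begin{lemma}
\label{l.words}
Every word $w\notin\cL$ has a nonempty factor which is the leading word
of an element of $\cR_0$.
\end{lemma}

\Pf If a factor of $w$ of length at most $4N$ is not normal, a relation
of type (I) applies. So assume that all these factors are normal.

A \emph{window} is an occurrence of a factor of length $4N$. Its
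\emph{core} consists of its letters in positions $N,\ldots,3N$. Call
the window \emph{regular} if the core has a period less than $N$, and
\emph{irregular} otherwise. In an irregular window, the $N$ factors of
length $3N$ which start in positions $1,\ldots,N$ are distinct. Indeed,
if those starting at $i<i'$ were equal, the core would have period
$i'-i$.

We first show that a factor $u$ of $w$ with at most $m$ irregular
windows lies in $\cL$. The union of the cores of consecutive regular
windows has a period $p<N$. To see this by induction, let the next core
have period $p'<N$ and end in position $j$. It has length $2N+1$, so
the letters of $u$ satisfy
\begin{equation}
u[j]=u[j-p']=u[j-p'-p]=u[j-p].
\end{equation}
If $|u|\ge4N$, split $u$ into its first $N-1$ letters, the sequence of
the first letters of all cores, and its last $3N$ letters. The middle
part consists of at most $m$ single letters from irregular windows and
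at most $m+1$ segments of the form $y^ey'$ with $|y|,|y'|<N$. Hence $u$
is a product of at most $4+m+2(m+1)=g$ powers of factors of length at
most $N$. The same is clear if $|u|<4N$. These factors are normal, so
$u\in\cL$.

It follows that $w$ has more than $m$ irregular windows. Let $w'$ be a
prefix with exactly $m$ of them. By (\ref{eq.count}), at most $8N^2$
different words occur as windows. So one word occurs in $w'$ as an
irregular window at least $4N^2$ times, and $N$ of these occurrences
are disjoint. Let $x_1>\cdots>x_N$ be its $N$ distinct factors of
length $3N$ found above. Selecting $x_i$ in the $i$th occurrence gives
a factor
\begin{equation}
\label{eq.factor}
x_1u_1x_2u_2\cdots u_{N-1}x_N
\end{equation}
of $w'$. Each $u_i$ has at most $m$ irregular windows and thus lies in
$\cL$. Every nontrivial permutation of the $x_i$ makes
(\ref{eq.factor}) smaller. So it is the leading word of a coefficient
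of (\ref{eq.capelli}).\qed

\subsubsection{Step 2: The rank of the errors}

The operators $T_a$ need not satisfy the relations in $\cR_0$, and the
errors $vT(r)$ may span an infinite-dimensional space over $\Q$. This
is why we have collected the relations into power series. Put
\begin{equation}
b:=4N+3N^2+nN^2h,\qquad\rho:=n(2b+1).
\end{equation}
By the \emph{rank} of a module over $\Q[[{\bf t}]]$ we mean the largest
number of linearly independent elements.

\begin{lemma}
\label{l.rank}
The $\Q[[{\bf t}]]$-submodule of $M[[{\bf t}]]$ generated by all
$vT(r)$ with $v\in M$, $r\in\cR$ has rank at most $\rho$.
\end{lemma}

\Pf For any factors $e_1,\ldots,e_l$ we have
\begin{equation}
\label{eq.telescope}
T(e_1\cdots e_l)-A(e_1\cdots e_l)=\sum_{i=1}^l
T(e_1\cdots e_{i-1})\,\bigl(T(e_i)-A(e_i)\bigr)\,A(e_{i+1}\cdots e_l).
\end{equation}
By (\ref{eq.normal}), $T_a-A_a$ maps $M$ into $M_0$. So
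(\ref{eq.telescope}) shows that $T_x-A_x$ maps $M$ into $M_{|x|}$ for
every word $x$. For $r$ of type (I) we obtain
$vT(r)=v(T(r)-A(r))\in M_{4N}$.

Let $r$ be of type (II). Each summand of (\ref{eq.capelli}) is a
product of $N$ words of length $3N$ and at most $Nh$ factors
$(1-ty)^{-1}$ with $|y|\le N$. The latter factors are the same for all
summands and all $r$. They satisfy
\begin{equation}
(I-tT_y)^{-1}-(I-tA_y)^{-1}=t\,(I-tT_y)^{-1}(T_y-A_y)(I-tA_y)^{-1}.
\end{equation}
Apply (\ref{eq.telescope}) to each summand. Then
$vT(r)=v(T(r)-A(r))$ becomes a sum of terms of the following form: an
element of $M_{3N}[[{\bf t}]]$, multiplied in some order by at most $N$
matrices $A_{x_i}$ and by some of the matrices $(I-tA_y)^{-1}$, each
used at most once.

Let $\theta({\bf t},z)$ be the product of $\det(I-tA_y)$ over all the
factors $(1-ty)^{-1}$. When we multiply one of the terms by $\theta$,
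each inverse which occurs in it becomes an adjugate, and each of the
others leaves a determinant. Both involve only powers $z^j$ with
$|j|\le nN$. Hence
\begin{equation}
\theta\cdot vT(r)\in M_b[[{\bf t}]].
\end{equation}
This also holds for type (I). Multiplication by $\theta$ is
$\Q[[{\bf t}]]$-linear, and it is injective since $\theta(0,z)=1$.
Finally, $M_b[[{\bf t}]]$ is free of rank $\rho$.\qed

\subsubsection{Step 3: Proof of proposition \ref{p.height}}

For a subspace $Z\subseteq M$ put
$Z\cL:=\spann\{vT_u\mid v\in Z,u\in\cL\}$. Define
\begin{equation}
Z_0:=\Q\alpha,\qquad
Z_{i+1}:=Z_i+\spann\{vT(r)\mid v\in Z_i\cL,\ r\in\cR_0\}.
\end{equation}
Heights are subadditive, so $Z_i\subseteq V_{i(Nh+3N)}$. Let $\Omega_i$
be the $\Q[[{\bf t}]]$-module generated by the $vT(r)$ with
$v\in Z_i\cL$, $r\in\cR$. Then $\Omega_i\subseteq\Omega_{i+1}$ and
$\Omega_i\subseteq Z_{i+1}[[{\bf t}]]$. By lemma \ref{l.rank}, there is
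$i\le\rho$ such that $\Omega_i$ and $\Omega_{i+1}$ have the same rank.
Put $Z:=Z_{i+1}$.

Let $\omega\in\Omega_{i+1}$. Since the ranks agree,
$\gamma\omega\in\Omega_i\subseteq Z[[{\bf t}]]$ for some nonzero
$\gamma\in\Q[[{\bf t}]]$. Let $\lambda$ be a linear functional on $M$
which vanishes on $Z$, and apply it coefficientwise. Then
$\gamma\,\lambda(\omega)=0$ in the integral domain $\Q[[{\bf t}]]$, so
$\lambda(\omega)=0$. Thus all coefficients of $\omega$ lie in $Z$. We
have shown that
\begin{equation}
\label{eq.closed}
(Z\cL)\,T(r)\subseteq Z\qquad\mbox{for all }r\in\cR_0.
\end{equation}

We now prove $ZT_w\subseteq Z\cL$ for all $w$, by induction along the
order on words. For $w\in\cL$ there is nothing to show. Otherwise lemma
\ref{l.words} gives $w=uxu'$, where $x\ne\Box$ is the leading word of
some $r\in\cR_0$. Then $w$ is a linear combination of $uru'$ and of
smaller words, and the induction hypothesis covers the latter. It also
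covers $u$ and $u'$, which are shorter than $w$. With
(\ref{eq.closed}) we get
\begin{equation}
ZT_uT(r)T_{u'}\subseteq(Z\cL)\,T(r)T_{u'}\subseteq ZT_{u'}
\subseteq Z\cL.
\end{equation}
This completes the induction. As $\alpha\in Z$, every $\alpha T_w$ lies
in $Z\cL\subseteq V_{H(n)}$, where $H(n):=(\rho+2)(Nh+3N)$. Since
$h=O(n^{12})$ and $\rho=O(n^{18})$, we have $H(n)=O(n^{32})$.\qed

\subsection{The Test for One Letter}

We return to the notation of section \ref{sec.computations}.

\begin{Alg}
\label{a.unary}
$\;$
\end{Alg}
\vspace{-1ex}
\begin{algorithmic}[1]
\STATE Compute $c,e,P,q,\Lambda$ and an integer $u_0>\kappa$ with
  $E\cap(0,1/u_0]=\emptyset$.
\STATE Let $L$ be the least power of two with $L\ge8\cdot4^s\delta$.
  Draw $u$ uniformly from $\{u_0,\ldots,u_0+L-1\}$ and put $t_0:=1/u$.
\STATE Isolate the roots of $q(t_0,\cdot)$ and determine the set
  $S(t_0)$.
\STATE Compute generators of $\Gamma$ and draw $\sigma\in\Gamma$ as in
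  (R3).
\STATE Put $\eta:=(\Lambda u^\delta)^{-8}$ and approximate
  $\Psi(t_0,\sigma S(t_0))$ to within $\eta/3$.
\STATE {\bf output} ``nonzero'' if the approximation has modulus
  greater than $\eta/2$, and ``zero'' otherwise.
\end{algorithmic}

\begin{proposition}
\label{p.unary}
Algorithm \ref{a.unary} runs in polynomial time. If $F=0$, it always
answers ``zero''. If $F\ne0$, it answers ``nonzero'' with probability
at least $2/3$.
\end{proposition}

\Pf Step 1 is polynomial by lemma \ref{l.residues} and Cauchy's lower
bound on the nonzero roots of $c\cdot{\rm disc}_y(q)$. The numbers $u$
and $\eta$ have polynomial bit length. Step 3 needs only (R1), because
of the gap between small and large roots in lemma \ref{l.residues}.
Step 4 uses lemma \ref{l.monodromy} and (R3). In step 5 we insert
approximations of the roots from $\Q(i)$ into (\ref{eq.Psi}) and
compute the determinant exactly. Within distance $1$ of the roots, the
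entries of the matrix and their derivatives are at most exponential in
a polynomial of the input length. The same then holds for the gradient
of the determinant, so polynomially many digits suffice.

If $F=0$, then $D$ and all its continuations vanish. By
(\ref{eq.Dsigma}), the answer is ``zero''.

Let $F\ne0$, and take $d$ and $\nu$ from lemma \ref{l.conjugates}.
Since $\deg\nu\le4^s\delta$, we have $\nu(t_0)=0$ with probability at
most $1/8$. Assume $\nu(t_0)\ne0$. Then $u^{d\delta}\nu(1/u)$ is a
nonzero integer, so $|\nu(t_0)|\ge u^{-d\delta}$. For uniformly
distributed $\sigma\in\Gamma$, consider
\begin{equation}
\xi:=\log\frac{\Lambda}{|D_\sigma(t_0)|}.
\end{equation}
It is non-negative by (\ref{eq.upper}). By lemma
\ref{l.conjugates}(i), its expectation is
\begin{equation}
\log\Lambda-\frac1d\log|\nu(t_0)|\;\le\;\log(\Lambda u^\delta),
\end{equation}
a bound in which the degree $d$ no longer occurs. By Markov's
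inequality, $\xi\le8\log(\Lambda u^\delta)$ with probability at least
$7/8$. In this case $|D_\sigma(t_0)|\ge\eta$, and the answer is
``nonzero''. The probability of failure is at most
$1/8+1/8+1/100<1/3$.\qed

\subsection{Summary}
\label{ssec.summary}

Let $f$ be in normal form with $n$ phases over an arbitrary alphabet.
Put $k:=(n^2+1)H(n)+1$ and $s:=nk$. The test proceeds as follows.
\begin{enumerate}
\item Let $L$ be the least power of two with
  $L\ge16\,(4^s\delta(s)+2)$. Draw $k\times k$ matrices $X_a$
  $(a\in\Sigma)$, a row vector $\xi$ and a column vector $\zeta$ with
  independent uniform entries from $\{1,\ldots,L\}$.
\item Form the normal form in one letter, with $s$ phases, given by
\begin{equation}
\label{eq.tensor}
\sum_aA_a(z)\otimes X_a,\qquad\sum_aK_a\otimes X_a,\qquad
\alpha\otimes\xi,\qquad\beta\otimes\zeta.
\end{equation}
\item Apply algorithm \ref{a.unary} to it and return the answer.
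\end{enumerate}

\noindent{\it Proof of theorem \ref{t.key}.$\;\;$} The data
(\ref{eq.tensor}) have polynomial size, so the runtime is polynomial by
proposition \ref{p.unary}. The operator of this normal form is
$\sum_aT_a\otimes X_a$. Its generating function is therefore
\begin{equation}
F(t)=\sum_{l\ge0}\varphi_l(\xi,X,\zeta)\,t^l,\qquad
\varphi_l(\xi,X,\zeta):=\sum_{|w|=l}f(w)\,\xi X_w\zeta,
\end{equation}
where $X_w$ is the product of the $X_a$ along $w$. If $f=0$, then $F=0$
and the answer is ``zero''.

Let $f\ne0$. We first show that some $\varphi_l$ is a nonzero
polynomial. By proposition \ref{p.height}, $f$ is nonzero on a word of
$y_1^*\cdots y_m^*$, for some $m\le H(n)$ and words with
$1\le|y_i|\le n^2+1$. Consider the automaton with an initial state and
states $(i,j)$, $1\le j\le|y_i|$. It enters $(i,j)$ on reading the
$j$th letter of $y_i$. For $j>1$ it does so from $(i,j-1)$, with weight
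$1$. For $j=1$ it does so from the initial state and from every
$(i',|y_{i'}|)$ with $i'\le i$, with an indeterminate $t_i$ as weight.
The initial state and the states $(i,|y_i|)$ are final.

Pad this automaton to $k$ states. Let $X_a$ be its transition matrices,
and let $\xi$ and $\zeta$ indicate the initial and the final states.
Accepting paths correspond bijectively to tuples
$(e_1,\ldots,e_m)\in\N^m$, so
\begin{equation}
\varphi_l(\xi,X,\zeta)=\sum_{e_1|y_1|+\cdots+e_m|y_m|=l}
f(y_1^{e_1}\cdots y_m^{e_m})\,t_1^{e_1}\cdots t_m^{e_m}.
\end{equation}
This is nonzero for some $l$.

Consequently there is an integer point $(\xi,X,\zeta)$ with $F\ne0$.
Apply lemma \ref{l.conjugates}(ii) at this point. Its bound does not
depend on the size of the entries, so $\varphi_l$ is a nonzero
polynomial for some $l\le4^s\delta(s)$. Its degree is $l+2$. By the
Schwartz--Zippel lemma \cite{Schwartz80,Zippel79}, it is nonzero at the
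random point of step 1 with probability at least $15/16$. The test thus
answers ``nonzero'' with probability at least
$\frac{15}{16}\cdot\frac23>\frac12$.\qed

This also proves theorem \ref{t.main}. Independent repetitions make the
probability of error exponentially small.

\subsubsection{One-Counter Automata}

We have not used that the weights are probabilities.

\begin{corollary}
Equivalence of real-time one-counter automata with rational weights is
in ${\rm coRP}$. So is language equivalence of unambiguous real-time
one-counter automata.
\end{corollary}

\Pf The first claim follows from lemma \ref{l.normal} and theorem
\ref{t.key}. An unambiguous automaton has at most one accepting run on
each word. With weights $0$ and $1$, its series is therefore the
indicator function of its language.\qed

\subsubsection{Queues in Continuous Time}

Consider a continuous-time chain on $\N\times\{1,\ldots,n\}$ which
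starts at level $0$, changes the level by at most one in each
transition, and has the same rates at all positive levels. The rates
and the initial distribution are rational. Each transition either
carries a symbol of $\Sigma$ or is silent, and one observes the symbols
together with their times. A typical example is the departure process
of a queue whose arrivals are not seen.

\begin{corollary}
The problem whether two such chains generate the same observed process
is in ${\rm coRP}$.
\end{corollary}

\Pf Let $T_a$ be the matrix of rates of the transitions with symbol
$a$, and let $T_\circ$ be the generator minus $\sum_aT_a$. These
operators are bounded on $\ell^1$. With $\pi$ the initial distribution,
$f(w):=\pi T_w\mathbf 1$ is a one-counter series over
$\Sigma\cup\{\circ\}$. The law of the observed process determines, and
is determined by, the densities
\begin{equation}
\pi\,e^{\tau_1T_\circ}T_{a_1}\cdots e^{\tau_lT_\circ}T_{a_l}\mathbf 1
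\end{equation}
of the first $l$ symbols and waiting times $\tau_1,\ldots,\tau_l$.
These are entire functions of the $\tau_i$. Their derivatives at $0$
are the values of $f$ on the words ending in a symbol of $\Sigma$. The
other values follow from $f(\Box)=1$ and
$f(w\circ)=-\sum_{a\in\Sigma}f(wa)$. So two chains generate the same
process if and only if their series agree.\qed

\subsection{Limits of Efficient Testing}

\subsubsection{Deterministic Tests}

An \emph{algebraic branching program} of depth $l$ is a layered
directed graph with a source in layer $0$ and a sink in layer $l$,
whose edges carry rational constants or variables $x_1,\ldots,x_m$. It
computes the polynomial $Q$ obtained by summing, over all paths from
source to sink, the products of the labels. Identity testing asks
whether $Q=0$.

\medskip
\noindent{\it Proof of theorem \ref{t.limits}(a).$\;\;$} Consider walks
on $\N$ from $0$ to $0$, with weight $c$ for a step up and weight $1$
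for a step down. Their generating function is
\begin{equation}
g_c(t)=\frac{1-\sqrt{1-4ct^2}}{2ct^2}.
\end{equation}
Let $I_1,\ldots,I_m$ partition $\{1,\ldots,ml\}$ into sets of size $l$,
and put $\gamma_i:=\sum_{c\in I_i}g_c$. The polynomials $1-4ct^2$ are
squarefree and pairwise coprime. Hence their square roots are linearly
independent over $\Q(t)$, and each change of their signs is induced by
a field automorphism over $\Q(t)$. The conjugates of
$(\gamma_1,\ldots,\gamma_m)$ thus form a grid with $2^l>l$ values in
each coordinate. As $\deg Q\le l$, we have
$Q(\gamma_1,\ldots,\gamma_m)=0$ if and only if $Q=0$.

By doubling the vertices to record signs, write $Q=Q_+-Q_-$, where
$Q_\pm$ are computed by programs of depth $l$ with non-negative
constants. Turn each of them into a one-counter automaton over $\{a\}$
as follows. The vertices become phases, which are used at level $0$
only. An edge with a constant label becomes a path of two transitions
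at level $0$, with this constant as total weight. An edge with label
$x_i$ receives one new phase for each $c\in I_i$. This phase is entered
from the tail of the edge and left to its head, both at level $0$ with
weight $1$. In between, it allows steps up with weight $c$ and, at
positive levels, steps down with weight $1$. If $f_\pm(j)$ is the total
weight of the paths of length $j$ from source to sink, then
\begin{equation}
\sum_jf_\pm(j)\,t^j=t^{2l}\,Q_\pm(\gamma_1,\ldots,\gamma_m).
\end{equation}

Multiply the weights in both automata by a common rational
$\varepsilon>0$, so that the weights leaving any state sum to at most
$1$. Let the sink be absorbing and emit $b$. Every other state emits
$a$ and sends its missing probability to a new absorbing phase which
also emits $a$. The two resulting models output $a^jbbb\ldots$ with
probability $\varepsilon^jf_\pm(j)$, and $aaa\ldots$ otherwise. They
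are equivalent if and only if $Q=0$.\qed

\subsubsection{Coherent Walks with One Defect}

We let two branches of a superposition keep one counter each, and
detect by interference whether both have survived. Interference between
branches with separate counter values is a familiar device for quantum
one-counter automata, see \cite{Kravtsev99}.

\medskip
\noindent{\it Proof of theorem \ref{t.limits}(b).$\;\;$} Take a
two-counter machine with initial state $q_0$, halting state $q_f$ and a
set $\Delta$ of at least three instructions. An instruction
$\tau\in\Delta$ leads from a state $q_\tau\ne q_f$ to a state
$q'_\tau$. It increments one counter, decrements one counter provided
it is nonzero, or checks that one counter is zero. The machine starts
with both counters zero, and we may assume that both are zero if it
halts. Whether it halts is undecidable \cite{Minsky67}.

The coin states are the tuples $(i,q,\tau,\phi)$ with a branch
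$i\in\{1,2\}$, a machine state $q$, an instruction $\tau$ and a flag
$\phi\in\{0,1,2\}$. The label is $(\tau,\phi)$. The displacement is the
change which $\tau$ makes to counter $i$. At position $x$, the coin
operator performs three operations in turn.
\begin{enumerate}
\item If $q=q_f$, it applies
  $\frac15\bigl(\begin{smallmatrix}3&-4\\4&3\end{smallmatrix}\bigr)$ to
  the branch.
\item It applies $I-\frac2{|\Delta|}\mathbf 1\mathbf 1^T$ to the
  instruction. This matrix is orthogonal and has no zero entry.
\item If $q\ne q_\tau$, or if $\tau$ places a condition on counter $i$
  which the value $x$ violates, it exchanges the flag values $0$ and
  $i$. In any case, it then exchanges the machine states $q_\tau$ and
  $q'_\tau$.
\end{enumerate}
The third operation permutes the coin states, and depends on $x$ only
through whether $x=0$. So we have defined rational orthogonal matrices
$C$ and $C_0$. We compare the initial coin states
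\begin{equation}
\psi_\pm:=\tfrac35\,\ve_{(1,q_0,\tau_0,0)}\pm
\tfrac45\,\ve_{(2,q_0,\tau_0,0)},
\end{equation}
where $\tau_0\in\Delta$ is arbitrary. Let $v_i(w)$ be the vector in
(\ref{eq.qrw}) for the word $w$ and the initial coin state
$\ve_{(i,q_0,\tau_0,0)}$. Then
\begin{equation}
\label{eq.interference}
p_+(w)-p_-(w)=\tfrac{48}{25}\,\langle v_1(w),v_2(w)\rangle.
\end{equation}

Call $w=(\tau_1,0)\ldots(\tau_l,0)$ \emph{valid} if
$\tau_1\ldots\tau_l$ is a computation of the machine from its initial
configuration. If it ends in state $q$ with counter values $x_1,x_2$,
induction on $l$ gives
\begin{equation}
\label{eq.valid}
v_i(w)=\gamma\;\ve_{x_i}\otimes\ve_{(i,q,\tau_l,0)}\qquad(i=1,2)
\end{equation}
with a common factor $\gamma\ne0$. These two vectors are orthogonal.
Suppose that $q\ne q_f$ and that appending $(\tau,\phi)$ makes $w$
invalid. If $\phi\ne0$, the measurement annihilates the vector of the
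branch different from $\phi$. If $\phi=0$, then $\tau$ cannot be
executed, so one branch raises its flag and is annihilated. A vector
which has become zero stays zero. Hence, if the machine does not halt,
(\ref{eq.interference}) vanishes for every word.

If the machine halts, let $w$ be valid and end in $q_f$. Then
$x_1=x_2=0$ in (\ref{eq.valid}), and the next step mixes the branches.
After the further symbol $(\tau_0,1)$, both vectors are nonzero
multiples of the same basis vector, so (\ref{eq.interference}) is
nonzero. The walks are thus equivalent if and only if the machine does
not halt.\qed

\subsection{Conclusive Remarks}

Equivalence of hidden Markov processes remains decidable in randomized
polynomial time when one unbounded counter is added to the hidden
state. For coherent quantum random walks on the line, the same is true
without a defect, while one defect makes the problem undecidable.

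The exponent of our runtime is far too large for practical use, mainly
because of the bound in proposition \ref{p.height}, which we have not
tried to optimize. The test also does not produce a distinguishing
word. The proof of theorem \ref{t.key} bounds the length of a shortest
one by $2^{n^{O(1)}}$. A polynomial bound would allow us to truncate
the counter and apply the test of \cite{Faigle08}, and so, by theorem
\ref{t.limits}(a), would derandomize identity testing for determinants.
Finally, we have not treated silent transitions in discrete time, nor
general pushdown automata, for which the linear growth
(\ref{eq.count}) is not available.

\begin{thebibliography}{99}

\bibitem{Arvind10}
V.~Arvind, P.~Mukhopadhyay and S.~Srinivasan:
``New results on noncommutative and commutative polynomial identity
testing'', {\em Computational Complexity}, vol.~19, pp.~521--558, 2010.

\bibitem{Attal12}
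S.~Attal, F.~Petruccione, C.~Sabot and I.~Sinayskiy:
``Open quantum random walks'',
{\em Journal of Statistical Physics}, vol.~147, pp.~832--852, 2012.

\bibitem{Bajaj93}
C.~Bajaj, J.~Canny, T.~Garrity and J.~Warren:
``Factoring rational polynomials over the complex numbers'',
{\em SIAM Journal on Computing}, vol.~22, pp.~318--331, 1993.

\bibitem{Balaji23}
N.~Balaji, L.~Clemente, K.~Nosan, M.~Shirmohammadi and J.~Worrell:
``Multiplicity problems on algebraic series and context-free grammars'',
{\em Proc.~LICS}, 2023. arXiv:2304.14145.

\bibitem{Banderier02}
C.~Banderier and P.~Flajolet:
``Basic analytic combinatorics of directed lattice paths'',
{\em Theoretical Computer Science}, vol.~281, pp.~37--80, 2002.

\bibitem{Basu06}
S.~Basu, R.~Pollack and M.-F.~Roy:
``Algorithms in Real Algebraic Geometry'', 2nd ed., {\em Springer}, 2006.

\bibitem{Blackwell57}
D.~Blackwell and L.~Koopmans:
``On the identifiability problem for functions of finite Markov chains'',
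{\em Annals of Mathematical Statistics}, vol.~28, pp.~1011--1015, 1957.

\bibitem{Bloemer98}
J.~Bl\"omer:
``A probabilistic zero-test for expressions involving roots of rational
numbers'', {\em Proc.~ESA}, pp.~151--162, 1998.

\bibitem{Bogdanov05}
A.~Bogdanov and H.~Wee:
``More on noncommutative polynomial identity testing'',
{\em Proc.~CCC}, pp.~92--99, 2005.

\bibitem{Boehm13}
S.~B\"ohm, S.~G\"oller and P.~Jan\v{c}ar:
``Equivalence of deterministic one-counter automata is NL-complete'',
{\em Proc.~STOC}, 2013. arXiv:1301.2181.

\bibitem{Bronstein05}
M.~Bronstein:
``Symbolic Integration I: Transcendental Functions'', 2nd ed.,
{\em Springer}, 2005.

\bibitem{Chen00}
Z.-Z.~Chen and M.-Y.~Kao:
``Reducing randomness via irrational numbers'',
{\em SIAM Journal on Computing}, vol.~29, pp.~1247--1256, 2000.

\bibitem{Etessami10}
K.~Etessami, D.~Wojtczak and M.~Yannakakis:
``Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter
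automata, and pushdown systems'',
{\em Performance Evaluation}, vol.~67, pp.~837--857, 2010.

\bibitem{Faigle08}
U.~Faigle and A.~Sch\"onhuth:
``Efficient tests for equivalence of hidden Markov processes and quantum
random walks'', arXiv:0808.2833, 2008.

\bibitem{Forejt14}
V.~Forejt, P.~Jan\v{c}ar, S.~Kiefer and J.~Worrell:
``Language equivalence of probabilistic pushdown automata'',
{\em Information and Computation}, vol.~237, pp.~1--11, 2014.

\bibitem{Furst80}
M.~Furst, J.~Hopcroft and E.~Luks:
``Polynomial-time algorithms for permutation groups'',
{\em Proc.~FOCS}, pp.~36--41, 1980.

\bibitem{Gathen13}
J.~von zur Gathen and J.~Gerhard:
``Modern Computer Algebra'', 3rd ed.,
{\em Cambridge University Press}, 2013.

\bibitem{Ito92}
H.~Ito, S.-I.~Amari and K.~Kobayashi:
``Identifiability of hidden Markov information sources and their minimum
degrees of freedom'',
{\em IEEE Transactions on Information Theory}, vol.~38, pp.~324--333, 1992.

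\bibitem{Kabanets04}
V.~Kabanets and R.~Impagliazzo:
``Derandomizing polynomial identity tests means proving circuit lower
bounds'', {\em Computational Complexity}, vol.~13, pp.~1--46, 2004.

\bibitem{Belov16}
A.~Kanel-Belov, Y.~Karasik and L.H.~Rowen:
``Computational Aspects of Polynomial Identities, Volume I'', 2nd ed.,
{\em CRC Press}, 2016.

\bibitem{Kiefer13}
S.~Kiefer, A.S.~Murawski, J.~Ouaknine, B.~Wachter and J.~Worrell:
``On the complexity of equivalence and minimisation for $\Q$-weighted
automata'', {\em Logical Methods in Computer Science}, vol.~9(1), 2013.
arXiv:1302.2818.

\bibitem{Kravtsev99}
M.~Kravtsev:
``Quantum finite one-counter automata'',
{\em Proc.~SOFSEM}, 1999. arXiv:quant-ph/9905092.

\bibitem{Lewin98}
D.~Lewin and S.~Vadhan:
``Checking polynomial identities over any field: towards a
derandomization?'', {\em Proc.~STOC}, pp.~438--447, 1998.

\bibitem{Mahajan97}
M.~Mahajan and V.~Vinay:
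``Determinant: combinatorics, algorithms, and complexity'',
{\em Chicago Journal of Theoretical Computer Science}, 1997.

\bibitem{Mathew23}
P.~Mathew, V.~Penelle, P.~Saivasan and A.V.~Sreejith:
``Weighted one-deterministic-counter automata'',
{\em Proc.~FSTTCS}, 2023. arXiv:2301.13456.

\bibitem{Minsky67}
M.L.~Minsky:
``Computation: Finite and Infinite Machines'', {\em Prentice-Hall}, 1967.

\bibitem{Pan02}
V.Y.~Pan:
``Univariate polynomials: nearly optimal algorithms for numerical
factorization and root-finding'',
{\em Journal of Symbolic Computation}, vol.~33, pp.~701--733, 2002.

\bibitem{Schuetzenberger61}
M.P.~Sch\"utzenberger:
``On the definition of a family of automata'',
{\em Information and Control}, vol.~4, pp.~245--270, 1961.

\bibitem{Schwartz80}
J.T.~Schwartz:
``Fast probabilistic algorithms for verification of polynomial
identities'', {\em Journal of the ACM}, vol.~27, pp.~701--717, 1980.

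\bibitem{Schwartz83}
J.T.~Schwartz and M.~Sharir:
``On the `piano movers' problem II: general techniques for computing
topological properties of real algebraic manifolds'',
{\em Advances in Applied Mathematics}, vol.~4, pp.~298--351, 1983.

\bibitem{Shirshov57}
A.I.~Shirshov:
``On rings with identity relations'',
{\em Matematicheskii Sbornik}, vol.~43(85), pp.~277--283, 1957.

\bibitem{Tzeng92}
W.-G.~Tzeng:
``A polynomial-time algorithm for the equivalence of probabilistic
automata'', {\em SIAM Journal on Computing}, vol.~21, pp.~216--227, 1992.

\bibitem{Valiant79}
L.G.~Valiant:
``Completeness classes in algebra'', {\em Proc.~STOC}, pp.~249--261, 1979.

\bibitem{Valiant75}
L.G.~Valiant and M.S.~Paterson:
``Deterministic one-counter automata'',
{\em Journal of Computer and System Sciences}, vol.~10, pp.~340--350, 1975.

\bibitem{Zippel79}
R.~Zippel:
``Probabilistic algorithms for sparse polynomials'',
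{\em Proc.~EUROSAM}, pp.~216--226, 1979.

\end{thebibliography}
\end{document}
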